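\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\dif{{\rm d}}
\def\re{{\rm e}}
\def\ri{{\rm i}}
\def\tr{{\rm tr}}
\def\pr{{\rm pr}}
\def\dtv{d_{\rm TV}}
\def\dcx{d_{\rm cx}}
\def\cP{\mathcal P}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\title{Sharp Distributional Approximations for Wavelet Spectra of Multivariate Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on the wavelet coherence and stationarity of a multivariate point process rests on the null distribution of the temporally smoothed wavelet periodogram, which Cohen and Gibberd described as asymptotically Wishart. Here, the error in that description is determined up to constants. For Poisson cluster processes, including Hawkes processes, and smooth real or analytic wavelets, the total variation error is of exact order $a^{-1}+\kappa^{-1/2}$, where $a$ is the scale and $\kappa$ the amount of smoothing. In particular, the limit at fixed $\kappa$ is never Wishart. A different law, free of nuisance parameters, is shown to have error of exact order $a^{-1}$, uniformly in $\kappa$. It remains the correct approximation under cumulant mixing alone, although convergence can then be arbitrarily slow. For the test of stationarity on $(0,T]$, the best previously stated rate $T^{-1/4}$ improves, for cluster processes, to $T^{-1/2}$ with chi-squared critical values and to $T^{-1}$ with critical values from the new law.
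\end{abstract}

\section{Introduction}

Let $N(t)=\{N_1(t),\ldots,N_p(t)\}^{\rm T}$ be a stationary point process with $p$ types of event. Its second order structure is carried by the matrix $\Gamma(\dif t)$ of reduced covariance measures, including the atom at zero, or equivalently by the spectral density matrix (Bartlett, 1963)
$$S(f)=\int \re^{-\ri2\pi ft}\,\Gamma(\dif t).$$
To examine this structure locally in time, Brillinger (1996) used the continuous wavelet transform at scale $a$ and time $b$,
\begin{equation}\label{cwt}
w(a,b)=a^{-1/2}\int\psi^*\{(t-b)/a\}\,\dif N(t),
\end{equation}
where $^*$ is complex conjugation. Averaging $ww^{\rm H}$ over a time window of length $\kappa a$ gives the temporally smoothed wavelet periodogram $\Omega(a,b)$, and with it the wavelet coherence $\gamma^2_{ij}=|\Omega_{ij}|^2/(\Omega_{ii}\Omega_{jj})$.

Cohen and Gibberd (2019) wrote $\Omega$ as a sum of orthogonal wavelet periodograms with weights $\eta_l$. Their Theorem 2 states that, for fixed $\kappa$ and $a\to\infty$, it is asymptotically Wishart with $n=1/\sum_l\eta_l^2$ degrees of freedom. On this they based a test of stationarity for data on $(0,T]$, whose chi-squared approximation has stated error $O(T^{-1/4})$ at best. Their choice of $n$ follows Walden (2000) and is a two-moment fit in the manner of Satterthwaite (1946). There are therefore two sources of error: the transform is not Gaussian, and the weights are not equal.

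Later work has treated these separately. For point processes, Grainger et al.\ (2026) prove joint normality of a fixed number of tapered transforms, while Yang and Guan (2024) and Tang et al.\ (2026) prove central limit theorems for integrated periodograms. These are limit theorems without rates. For exactly gamma or Wishart summands, Bailly et al.\ (2026a,b) bound the error of the two-moment fit by Stein's method. With comparable weights their scalar Kolmogorov bound has order $n^{-1/4}$. We know of no earlier two-sided bound, or total variation bound, for $\Omega$.

We compare $\Omega$ with the smoothed wavelet periodogram of white noise. Our main result, Theorem \ref{main}, gives the exact order of the total variation distance between them, uniformly in $\kappa$. The exact order of the Wishart error and the faster rates for the test follow from it. These rates are proved for Poisson cluster processes. We show that some such restriction is necessary, because the mixing condition of Cohen and Gibberd implies no rate at all.

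\section{Temporally smoothed wavelet periodogram}
\subsection{Formulation}

\begin{assumption}\label{A1}
The wavelet $\psi$ is continuous and integrable, with $\int\psi=0$, $\|\psi\|_2=1$ and $\int|\psi(t+u)-\psi(t)|\dif t\le C|u|$. Either $\psi$ is real, or the modulus of its Fourier transform $\Psi$ is not an even function.
\end{assumption}

\begin{assumption}\label{A2}
The smoothing function $h$ is a bounded probability density that is continuous on $(-1/2,1/2)$ and zero elsewhere.
\end{assumption}

Put $(\mathbb F,\beta)=(\mathbb R,1)$ for a real wavelet and $(\mathbb C,2)$ for a complex one. Let $\mathbb H$ be the real vector space of self-adjoint $p\times p$ matrices over $\mathbb F$. With $h_\kappa(u)=\kappa^{-1}h(u/\kappa)$, define
$$\Omega(a,b)=\int h_\kappa(u)\,w(a,b+au)w^{\rm H}(a,b+au)\,\dif u .$$
We treat several windows jointly. Fix $J\ge1$ and $\alpha\ge0$, and set
$$u_j=u_1+(j-1)(\alpha+\kappa),\qquad \Omega_j=\Omega(a,au_j)\qquad(j=1,\ldots,J).$$
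If $\psi$ is supported in $(-\alpha/2,\alpha/2)$, these matrices use data on an interval of length $T=Ja(\alpha+\kappa)$. If its support is unbounded, the integral in (\ref{cwt}) is over the whole line, as in the proofs of Cohen and Gibberd. We do not study the effect of truncating it.

\subsection{Range of the smoothing parameter}

Call $\psi$ \emph{separating} if $\Re(\psi*g)\ne0$ for every non-zero, compactly supported $g\in L^2(\mathbb R;\mathbb F)$. Our bounds hold uniformly over $\kappa\ge\kappa_0$. If $\psi$ is separating, as are all the examples in Section \ref{example}, then $\kappa_0$ is any positive number. Otherwise it is a sufficiently large constant depending on $\psi,h,p,J$ and $\alpha$. Positive constants $a_0,c,C$ may depend on these quantities, on $\kappa_0$ and on the law of $N$, but never on $a$ or $\kappa$.

\section{Multi-wavelet representation of the limit}
\subsection{Formulation}

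Let $\mathcal B$ be a standard two-sided Brownian motion in $\mathbb R^p$, and put
$$G(u)=\int\psi^*(t-u)\,\dif\mathcal B(t),\qquad M_j=\int h_\kappa(u-u_j)G(u)G^{\rm H}(u)\,\dif u .$$
The law of $M=(M_1,\ldots,M_J)$ involves no unknown quantity and can be simulated. Following Cohen and Gibberd, let $\eta_l>0$ and $\varphi_l$ be the eigenvalues and orthonormal eigenfunctions of
$$K(s,t)=\int h_\kappa(u)\psi(s-u)\psi^*(t-u)\,\dif u.$$
Then $\sum_l\eta_l=1$, and $M_1$ is distributed as $\sum_l\eta_lZ_lZ_l^{\rm H}$ with $Z_l=\int\varphi_l^*\dif\mathcal B$. Define
$$n=\Big(\sum_l\eta_l^2\Big)^{-1},\qquad \varrho=(\beta-1)\,n\iint K(s,t)^2\,\dif s\,\dif t .$$
For a complex wavelet, $\varrho=n\sum_{l,m}\eta_l\eta_m|\int\varphi_l\varphi_m|^2\in[0,1]$ measures the failure of the $Z_l$ to be jointly circular. Whenever $\varrho=0$, they are independent standard normal vectors over $\mathbb F$.

\begin{proposition}\label{eig}
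Let Assumptions \ref{A1} and \ref{A2} hold. For no $\kappa>0$ does $M_1$ have a Wishart distribution. For $\kappa\ge\kappa_0$,
$$c\kappa\le n\le C\kappa,\qquad \sum_l\eta_l^3-n^{-2}\ge c\kappa^{-2}.$$
For a complex wavelet, $\varrho\to\int|\Psi(f)\Psi(-f)|^2\dif f\big/\int|\Psi(f)|^4\dif f$ as $\kappa\to\infty$, and $\varrho=0$ for all $\kappa$ if this limit is zero.
\end{proposition}

\subsection{Worked example}\label{example}

Suppose that $g$ has compact support and $\Re(\psi*g)=0$. If $\psi$ is real, like the Mexican hat, or analytic, meaning $\Psi(f)=0$ for $f\le0$, then the entire function $\hat g$ vanishes on an interval and $g=0$. These wavelets are therefore separating, and they have $\varrho=0$.

The zero-mean Morlet wavelet $\psi(t)\propto\re^{-t^2/2}(\re^{\ri2\pi t}-\re^{-2\pi^2})$ has $\Psi(f)\propto\re^{-2\pi^2f^2}(\re^{4\pi^2f}-1)$. The identity $|\Psi(f)\hat g(f)|=|\Psi(-f)\hat g(-f)|$ now gives $|\hat g(f)|\le\|g\|_1\re^{-4\pi^2f}$ for $f>0$. By the Paley--Wiener criterion, $\int(1+f^2)^{-1}\big|\log|\hat g(f)|\big|\dif f$ is finite unless $g=0$, so this wavelet is also separating. Its limiting $\varrho$ is about $2\re^{-6\pi^2}$, which is positive but numerically negligible.

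\section{Statistical properties under stationarity}
\subsection{Preliminaries}

The reduced cumulant measures $r_{i_1,\ldots,i_k}$ of $N$ are defined by
\begin{equation}\label{red}
{\rm cum}\Big(\int g_1\dif N_{i_1},\ldots,\int g_k\dif N_{i_k}\Big)=\iint g_k(x)\prod_{l<k}g_l(x+t_l)\,\dif x\; r_{i_1,\ldots,i_k}(\dif t),
\end{equation}
so that $\Gamma=(r_{ij})$. We use the mixing condition of Brillinger (1972) adopted by Cohen and Gibberd, together with non-singularity.

\begin{assumption}\label{A3}
The process $N$ is strictly stationary with moments of all orders. Each $r_{i_1,\ldots,i_k}$ $(k\ge2)$ has finite total variation, $\int|t|\,|r_{ij}|(\dif t)<\infty$, and $S(0)$ is non-singular.
\end{assumption}

Rates require more structure.

\begin{assumption}\label{A4}
The process $N$ is a Poisson cluster process: independent, identically distributed finite clusters of typed events are attached to the points of a homogeneous Poisson process. The wavelet $\psi$ is infinitely differentiable, all its derivatives are integrable, and $\int|t\psi(t)|\dif t<\infty$.
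\end{assumption}

Both assumptions on $N$ hold for every stationary linear Hawkes process with positive base rates and excitation kernels of finite first moment; see Hawkes and Oakes (1974) and Tang et al.\ (2026, Proposition 2.1). This covers all the stationary models simulated by Cohen and Gibberd. We write
$$\Sigma_a=E\{\Omega(a,b)\}=\int|\Psi(f)|^2S(f/a)\,\dif f,\qquad \tilde\Omega=\big(\Sigma_a^{-1/2}\Omega_j\Sigma_a^{-1/2}\big)_{j=1}^J.$$
As $a\to\infty$, $\Sigma_a$ tends to $S(0)$, as does the centrality matrix used by Cohen and Gibberd. For random vectors $U$ and $U'$, let $\dtv(U,U')$ be the supremum of $|\pr(U\in A)-\pr(U'\in A)|$ over Borel sets $A$, and let $\dcx(U,U')$ be the supremum over convex Borel sets.

\subsection{Asymptotic distributional results}

We first identify the limit under mixing alone. No relation between $\kappa$ and $a$ is needed.

\begin{theorem}\label{limit}
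Let Assumptions \ref{A1}--\ref{A3} hold and let $a\to\infty$. For each fixed $\kappa>0$, $\tilde\Omega$ converges in distribution to $M$. Moreover, $\sup_{\kappa\ge\kappa_0}\dcx(\tilde\Omega,M)\to0$.
\end{theorem}

This cannot be made quantitative without a further assumption.

\begin{proposition}\label{slow}
Let $p=J=1$, fix $\kappa>0$, and let Assumptions \ref{A1} and \ref{A2} hold with $\psi$ compactly supported. For any function $\varepsilon(a)\to0$, there is a process satisfying Assumption \ref{A3}, with $S(f)\equiv1$, such that $\dcx(\tilde\Omega,M)\ge\varepsilon(a)$ along a sequence $a\to\infty$.
\end{proposition}

For cluster processes, by contrast, the rate is always the same.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold. For all $a\ge a_0$ and $\kappa\ge\kappa_0$,
$$c\,a^{-1}\le\dcx(\tilde\Omega,M)\le\dtv(\tilde\Omega,M)\le C a^{-1}.$$
\end{theorem}

The usual central limit term of order $a^{-1/2}$ is absent because $\Omega$ is an even function of the transform. This effect is familiar for quadratic forms in sums of independent vectors (Bentkus and G\"otze, 1996). The work lies in obtaining it in total variation and uniformly in $\kappa$, while the number of effective dimensions grows.

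For $n>p-1$, let $\mathcal W_p(n,\Sigma)$ denote the Wishart distribution over $\mathbb F$.

\begin{theorem}\label{wish}
Let $a\ge a_0$, $\kappa\ge\kappa_0$, $n>p-1$ and $V\sim n^{-1}\mathcal W_p(n,\Sigma_a)$.

(i) Under Assumptions \ref{A1}--\ref{A4},
$$c\,(a^{-1}+\kappa^{-1/2}+\varrho)\le\dcx(\Omega_1,V)\le\dtv(\Omega_1,V)\le C(a^{-1}+\kappa^{-1/2})+p\varrho .$$

(ii) Under Assumptions \ref{A1}--\ref{A3}, let $a\to\infty$ with $\kappa$ depending on $a$. Then $\dcx(\Omega_1,V)\to0$ if and only if $\kappa\to\infty$ and either $\psi$ is real or $\Psi(f)\Psi(-f)\equiv0$.
\end{theorem}

Theorem 2 of Cohen and Gibberd (2019) must thus be read, at fixed $\kappa$, as an approximation and not as a limit. When $\varrho=0$ and $T=Ja(\alpha+\kappa)$, the smallest attainable Wishart error is of exact order $T^{-1/3}$, reached for $\kappa$ of order $T^{2/3}$. The law of $M$ attains $T^{-1}$ with $\kappa$ fixed. Total variation bounds pass to every function of $\Omega$, so the next result is immediate.

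\begin{corollary}
Under the conditions of Theorem \ref{main}, the law of $\gamma_{ij}^2$ is within $C/a$, in total variation, of that of the coherence computed from $\Sigma_a^{1/2}M_1\Sigma_a^{1/2}$. For a complex wavelet and $n>p-1$, it is within $C(a^{-1}+\kappa^{-1/2})+p\varrho$ of the distribution of Goodman (1963) with $n$ degrees of freedom and true coherence that of $\Sigma_a$.
\end{corollary}

\section{Test for stationarity}

Let $J\ge2$. The statistic $-2\log\Lambda$ of Cohen and Gibberd for testing that the $J$ windows share one spectrum is
$$D=\beta n\Big\{J\log\det\Big(J^{-1}\sum_j\Omega_j\Big)-\sum_j\log\det\Omega_j\Big\},$$
with $D=\infty$ if some $\Omega_j$ is singular. Let $D^0$ be the same function of $M$. Put $\nu=(J-1)\dim\mathbb H$, which is $(J-1)p^2$ for a complex wavelet and $(J-1)p(p+1)/2$ for a real one.

\begin{theorem}\label{test}
Let Assumptions \ref{A1}--\ref{A4} hold. For all $a\ge a_0$ and $\kappa\ge\kappa_0$,
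$$\dtv(D,D^0)\le Ca^{-1},\qquad \dtv(D,\chi^2_\nu)\le C(a^{-1}+\kappa^{-1})+Jp\varrho .$$
\end{theorem}

Take $\kappa$ of order $T^\theta$. Theorem 3 of Cohen and Gibberd states a Kolmogorov error of order $T^{-\min(\theta,1/2-\theta)}$ for $0<\theta<1/2$. When $\varrho=0$, the second bound above gives $T^{-\min(\theta,1-\theta)}$ in total variation for all $0<\theta<1$, and hence $T^{-1/2}$ at $\theta=1/2$. By the first bound, critical values taken from $D^0$ with $\kappa$ fixed give a level error of $O(T^{-1})$, whatever the value of $\varrho$. We do not claim lower bounds for this particular statistic.

\section*{Supplementary material: proofs}

Take $u_1=0$, and let $\mathcal I$ be the union of the intervals $|u-u_j|<\kappa/2$, so that $|\mathcal I|=J\kappa$. Identify $\mathbb H^J$ with $\mathbb R^d$ through $\langle\Theta,y\rangle=\sum_j\tr(\Theta_jy_j)$. Euclidean and Frobenius norms are written $|\cdot|$, and $\|g\|_*=\max(\|g\|_1,\|g\|_\infty)$. A family of random variables has \emph{bounded moments} if each moment is bounded uniformly in $a$, $\kappa$ and any auxiliary parameter.

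For $x,x'$ in the real Hilbert space $\mathcal H=L^2(\mathcal I;\mathbb F^p)$, put
\begin{gather*}
Q(x)_j=\kappa^{1/2}\Big\{\int h_\kappa(u-u_j)x(u)x^{\rm H}(u)\dif u-I_p\Big\},\\
\Theta(u)=\sum_jh\{(u-u_j)/\kappa\}\Theta_j,\qquad B_\Theta(x,x')=\kappa^{-1/2}\,\Re\int x^{\rm H}(u)\Theta(u)x'(u)\dif u .
\end{gather*}
Thus $\langle\Theta,Q(x)\rangle$ equals $B_\Theta(x,x)$ up to a constant. With $X(u)=\Sigma_a^{-1/2}w(a,au)$, the vectors $Y=Q(X)$ and $Y^0=Q(G)$ are the images of $\tilde\Omega$ and $M$ under one invertible affine map. Finally, set
$$\cP(s)=\int\psi(t)\psi^*(t-s)\dif t,\qquad\tilde\cP(s)=\int\psi^*(t)\psi^*(t-s)\dif t .$$
These functions are bounded and integrable, and $E\{G(s)G^{\rm H}(0)\}=\cP(s)I_p$, $E\{G(s)G^{\rm T}(0)\}=\tilde\cP(s)I_p$.

We use three standard consequences of diagonalization. The centred quadratic form in white noise given by a symmetric Hilbert--Schmidt operator $A$ has $k$th cumulant $2^{k-1}(k-1)!\,\tr A^k$ for $k\ge2$. Its characteristic function has modulus $\prod_l(1+4t^2s_l^2)^{-1/4}$, where the $s_l$ are the singular values of $A$. A bilinear form in two independent white noises has characteristic function $\prod_l(1+t^2s_l^2)^{-1/2}$.

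\subsection*{Proof of Proposition \ref{eig}}

The operator $K$ is the product of $g\mapsto\psi*(h_\kappa^{1/2}g)$ with its adjoint. That map is injective on $L^2(\{h_\kappa>0\})$, because a compactly supported function has an entire Fourier transform. Hence $K$ has infinite rank, and so does $\Re K=(K+\bar K)/2\ge K/2$. A diagonal entry of $M_1$ is the quadratic form given by $\Re K$, so its characteristic function decays faster than every power. It is therefore not gamma distributed, and $M_1$ is not Wishart.

For $k=2,3$, a change of variables gives
$$\kappa^{k-1}\sum_l\eta_l^k=\int h(y)\prod_{i=2}^kh(y+s_i/\kappa)\;\cP(s_2)\cP(s_3-s_2)\cdots\cP(-s_k)\,\dif y\,\dif s ,$$
with $k$ factors $\cP$. This is continuous in $\kappa$. By dominated convergence it tends to $\iint H^k$, where $H(y,f)=h(y)|\Psi(f)|^2$ is a probability density. The bounds on $n$ follow.

Next, $\sum\eta_l^3-n^{-2}=\sum\eta_l(\eta_l-1/n)^2$ is positive, since there are infinitely many $\eta_l$. Multiplied by $\kappa^2$, it tends to $\iint H^3-(\iint H^2)^2$. This is positive by the Cauchy--Schwarz inequality, because $\Psi$ is continuous with $\Psi(0)=0$, so $H$ is not constant on its support. Lastly,
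\begin{equation}\label{omega}
\kappa\iint K(s,t)^2\dif s\,\dif t=\int\omega_\kappa(s)|\tilde\cP(s)|^2\dif s,\qquad\omega_\kappa(s)=\int h(y)h(y+s/\kappa)\dif y,
\end{equation}
and $\int|\tilde\cP|^2=\int|\Psi(f)\Psi(-f)|^2\dif f$. The statements about $\varrho$ follow. \qed

\subsection*{Lemmas for Theorem \ref{limit}}

\begin{lemma}\label{graph}
Take a finite connected multigraph with at least one edge, loops being allowed. Attach a real variable $x_i$ to each vertex and functions $g_e,\tilde g_e$ to each edge $e=(i,j)$. Then
$$\int\prod_e\Big\{\int_{\mathcal I}|g_e(u-x_i)|\,|\tilde g_e(u-x_j)|\dif u\Big\}\prod_i\dif x_i\le J\kappa\prod_e\|g_e\|_*\|\tilde g_e\|_* .$$
\end{lemma}

\begin{proof}
Keep a spanning tree, or one loop if there is a single vertex, and bound each other factor by $\|g_e\|_1\|\tilde g_e\|_\infty$. Integrate out leaves, each contributing at most $\|g_e\|_1\|\tilde g_e\|_1$, until one edge remains. Its integral is at most $|\mathcal I|\,\|g_e\|_*\|\tilde g_e\|_*$.
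\end{proof}

The lemma also covers factors $\int_{\mathcal I}|g(u-x_i)|\dif u$. Such a factor is an edge to a new vertex, with $\tilde g$ the indicator of $[0,1]$.

\begin{lemma}\label{cum}
Let $Z$ be a centred $\mathbb F^p$-valued process with $E\{Z(u)Z^{\rm H}(u)\}=I_p$, and let $\lambda\ge1$. Suppose that, for each $k\ge2$, the joint cumulants of its real coordinates at $s_1,\ldots,s_k$ have the form
$$\lambda^{1-k/2}\iint\prod_{i=1}^kg_{i,\xi}(s_i-x)\,\dif x\,\pi(\dif\xi),\qquad\int\prod_i\|g_{i,\xi}\|_*\,|\pi|(\dif\xi)\le C_k .$$
Then $Z(u)$ and $Q(Z)$ have bounded moments. Each joint cumulant of $Q(Z)$ is within $C/\lambda$ of its value for the Gaussian process whose real coordinates have the same covariances.
\end{lemma}

\begin{proof}
The cumulants of $Z(u)$ are bounded. A cumulant of $Q(Z)$ of order $q\ge2$ is $\kappa^{-q/2}$ times an integral over $\mathcal I^q$, with bounded weights, of cumulants of $q$ products of two coordinates. By the formula of Leonov and Shiryaev (1959), such a cumulant is the sum, over indecomposable partitions of the $2q$ factors, of the products of the cumulants of the blocks. Singletons contribute zero.

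Regard the blocks as vertices and the $q$ products as edges. Indecomposability says that this graph is connected. By Lemma \ref{graph}, a partition with $b$ blocks contributes at most $C\lambda^{b-q}\kappa^{1-q/2}$. The pairings, for which $b=q$, give the Gaussian value, and every other partition has $b\le q-1$.
\end{proof}

Let $\mathcal U$ and $\mathcal U_a$ be the Fourier multipliers from $L^2(\mathbb R;\mathbb R^p)$ to $L^2(\mathbb R;\mathbb F^p)$ with symbols $\Psi^*(f)I_p$ and $\Psi^*(f)\Sigma_a^{-1/2}S(f/a)^{1/2}$. Applied to the white noise $\dif\mathcal B$, the first gives $G$. The second gives a Gaussian process $G_a$ whose real coordinates have the covariances of those of $X$. Define operators by
$$\langle x,A_{\Theta,k}\,x'\rangle=B_\Theta(\mathcal Ux,\partial^k\mathcal Ux'),\qquad\langle x,A^a_{\Theta,k}\,x'\rangle=B_\Theta(\mathcal U_ax,\partial^k\mathcal U_ax'),$$
where $\partial$ is differentiation. Here $k=0$, with $k=1$ also allowed under Assumption \ref{A4}.

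Let $\tau_m(A)$ be the Hilbert--Schmidt distance from $A$ to the operators of rank at most $m$. Summing $s_{l_1}^2\cdots s_{l_m}^2$ over distinct indices, one index at a time, shows that
\begin{equation}\label{prod}
\prod_l(1+t^2s_l^2)\ge\{t\,\tau_m(A)\}^{2m}/m! .
\end{equation}

\begin{lemma}\label{rank}
Let $|\Theta|=1$. Then $\|A_{\Theta,k}\|_{\rm HS}\le C$ and $\|A_{\Theta,k}\|_{\rm op}\le C\kappa^{-1/2}$. For every $m$ there are $\kappa_m,c_m>0$ such that $\tau_m(A_{\Theta,k})\ge c_m$ for $\kappa\ge\kappa_m$. If $\psi$ is separating, $\kappa_m>0$ is arbitrary. Under Assumptions \ref{A3} and \ref{A4}, $\|A^a_{\Theta,k}-A_{\Theta,k}\|_{\rm HS}\le C/a$ for large $a$.
\end{lemma}

\begin{proof}
For multipliers with symbols $m_1$ and $m_2$, the corresponding operator has norm at most $C\kappa^{-1/2}\|m_1\|_\infty\|m_2\|_\infty$. Its Hilbert--Schmidt norm is at most
$$C\kappa^{-1/2}\|\Theta(\cdot)\|_2\|m_1\|_\infty\|m_2\|_2,$$
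as is seen from the integral kernel of the second multiplier followed by $\Theta(\cdot)$. Since $\|\Theta(\cdot)\|_2\le C\kappa^{1/2}$, the first two bounds follow. So does the continuity of $(\kappa,\Theta)\mapsto A_{\Theta,k}$ in Hilbert--Schmidt norm.

Under Assumption \ref{A3}, $S$ is Lipschitz and $S(0)$ is positive definite. Hence $|S(f/a)^{1/2}-S(0)^{1/2}|\le C|f|/a$. Under Assumption \ref{A4}, $\Psi$ decays faster than every power, and $\Sigma_a=S(0)+O(1/a)$. This gives the last bound.

For $|y|<1/2$, evaluate the kernel of $\kappa^{1/2}A_{\Theta,k}$ at $(s,s-z)$ with $s=u_j+\kappa y$. It equals
$$(-1)^k\,\Re\int\psi(v)\psi^{(k)*}(v-z)\Theta(s-v)\dif v,$$
which tends to $h(y)\Re\{\cP^{(k)}(z)\Theta_j\}$ as $\kappa\to\infty$. Symmetric and antisymmetric matrices are orthogonal, so Fatou's lemma gives
$$\liminf_{\kappa\to\infty}\|A_{\Theta,k}\|_{\rm HS}^2\ge\|h\|_2^2\sum_j\Big(|\Re\Theta_j|^2\|\Re\cP^{(k)}\|_2^2+|\Im\Theta_j|^2\|\Im\cP^{(k)}\|_2^2\Big).$$
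The function $\cP$ vanishes at infinity and $\cP(0)=1$. In the complex case $\Im\cP\not\equiv0$, because $|\Psi|$ is not even. The right side is therefore at least some $c>0$. The maps $\Theta\mapsto A_{\Theta,k}$ are uniformly Lipschitz, so $\|A_{\Theta,k}\|_{\rm HS}^2\ge c/2$ on the whole unit sphere for large $\kappa$. Now use $\tau_m(A)\ge\|A\|_{\rm HS}-m^{1/2}\|A\|_{\rm op}$.

If $\psi$ is separating, then $\mathcal U$ and $\partial\mathcal U$, regarded as maps into $\mathcal H$, have injective adjoints and hence dense ranges. The form $B_\Theta$ has infinite rank on $\mathcal H$, so $A_{\Theta,k}$ has infinite rank. Thus $\tau_m(A_{\Theta,k})$ is positive and continuous, and so is bounded below for $\kappa$ in any compact subset of $(0,\infty)$.
\end{proof}

Set $m_0=366d$, and choose $\kappa_0$ so that the lemma applies with $m=m_0$ for $\kappa\ge\kappa_0$. Then
\begin{equation}\label{gauss}
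|E\re^{\ri\langle\Theta,Y^0\rangle}|\le C|\Theta|^{-m_0/2},\qquad|{\rm cum}_k\langle\Theta,Y^0\rangle|\le C^kk!\,\kappa^{1-k/2}|\Theta|^k\quad(k\ge2).
\end{equation}

\subsection*{Proofs of Theorem \ref{limit} and Proposition \ref{slow}}

\begin{proof}[Proof of Theorem \ref{limit}]
By (\ref{red}), Lemma \ref{cum} applies to $X$ with $\lambda=a$. Moreover $\Sigma_a=\int\cP(-t/a)\Gamma(\dif t)$ and
\begin{equation}\label{cov}
\begin{split}
R_a(s)=E\{X(s)X^{\rm H}(0)\}&=\Sigma_a^{-1/2}\int\cP(s-t/a)\Gamma(\dif t)\;\Sigma_a^{-1/2},\\
\tilde R_a(s)=E\{X(s)X^{\rm T}(0)\}&=\Sigma_a^{-1/2}\int\tilde\cP(s-t/a)\Gamma(\dif t)\;(\Sigma_a^{-1/2})^{\rm T}.
\end{split}
\end{equation}
By Assumption \ref{A1}, a shift by $t$ changes $\cP$ and $\tilde\cP$ by at most $C|t|$ in $\|\cdot\|_*$. Since $S(0)$ is real, it follows that $\|R_a-\cP I_p\|_*+\|\tilde R_a-\tilde\cP I_p\|_*\le C/a$.

A pairing in the proof of Lemma \ref{cum} is a cycle of covariance functions $c_1,\ldots,c_q$, and contributes at most $C\kappa^{1-q/2}\prod\|c_i\|_*$. Replacing these functions one at a time shows that each cumulant of $Y$ is within $C/a$ of that of $Y^0$. So far only a positive lower bound on $\kappa$ has been used. The same is true of the second bound in (\ref{gauss}), which shows that the law of $Y^0$ is determined by its moments. This proves the first claim.

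Now take any sequence with $a\to\infty$ and $\kappa\ge\kappa_0$. Along a subsequence $Y^0$ converges in law. By (\ref{gauss}), the limit has a density and is determined by its moments, so $Y$ has the same limit. Weak convergence to an absolutely continuous law on $\mathbb R^d$ is uniform over convex sets (Ranga Rao, 1962). The second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{slow}]
We hide the dependence from moments of low order, in the spirit of Bradley and Pruss (2009). Choose an interval $I_0$, of length $2\ell$, such that $\Re K>0$ on $I_0^2$. Let $m$ range over $3,9,27,\ldots$, and take rates $\lambda_m>0$ with sum one.

For each $m$, keep those points $y$ of a unit Poisson process that have no other point within distance $\ell$. Divide each block $(y,y+\ell]$ into $m$ equal cells, and dilate the line by a factor $L_m$. Given the blocks, let $N_m$ be a Poisson process of rate $\lambda_m$ whose law is multiplied, independently on each block, by the density
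$$1+\prod_{i=1}^m\tfrac12(\cos\zeta_i-E\cos\zeta_i),$$
where $\zeta_i$ is the standardized count in cell $i$.

Deleting one cell from each block leaves a Poisson process. Hence the factorial moment densities of $N_m$ of order less than $m$ are Poisson. Those of order $k$ are at most $(2\lambda_m)^k$, and $N_m$ is stationary with a finite range of dependence. Its reduced factorial cumulant densities are thus bounded and compactly supported, and they vanish for $2\le k<m$. The independent superposition $N=\sum_mN_m$ therefore satisfies Assumption \ref{A3} with $S\equiv1$, whatever the $L_m$.

We choose the $L_m$ in turn, examining the scale $a=L_m$. Since $2m+2<3m$, the moments of $\Omega_1$ up to order $m+1$ are unchanged if all later components are made Poisson. Make $N_m$ Poisson as well, at the cost of inserting the product $F$ of the densities of the blocks that meet the data used by $\Omega_1$. The number of these blocks is bounded, and so is $F$.

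Let $L_m\to\infty$. By (\ref{red}), given the undilated blocks, any finite set of wavelet coefficients and the $\zeta_i$ converge jointly to their Gaussian counterparts, with bounded moments. Dominated convergence in the smoothing variables gives $E(\Omega_1^k)\to E(M_1^kF)$ for $k\le m+1$. In the limit, $\mathcal B=\lambda_m^{1/2}\mathcal B_1+(1-\lambda_m)^{1/2}\mathcal B_2$ for independent Brownian motions, and the $\zeta_i$ are standardized increments of $\mathcal B_1$.

The Hermite expansion of $(\cos\zeta-E\cos\zeta)/2$ begins with $-\re^{-1/2}(\zeta^2-1)/4$, while $M_1^m$ is a Gaussian polynomial of degree $2m$. Orthogonality and Gaussian integration by parts give
$$E(M_1^mF)-E(M_1^m)=(-\re^{-1/2}/4)^m\,E\sum_{\rm blocks}\partial_{\zeta_1}^2\cdots\partial_{\zeta_m}^2M_1^m .$$
The quadratic part of $M_1$ in the variables of one block is $\zeta^{\rm T}\mathsf K\zeta$, where $\mathsf K_{ij}$ is a fixed positive multiple of the integral of $\Re K$ over cells $i$ and $j$. The derivative above equals $2^mm!\,E\prod_iV_i^2$, where $(V_i)$ is centred normal with covariance $\mathsf K$. This is non-negative, and it is positive when the block lies in $I_0$, which happens with positive probability.

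Thus $E(\Omega_1^m)-E(M_1^m)$ has a non-zero limit, while $E(\Omega_1^{m+1})$ stays bounded. For every $R>0$,
$$|E(\Omega_1^m)-E(M_1^m)|\le R^m\dcx(\Omega_1,M_1)+R^{-1}E(\Omega_1^{m+1}+M_1^{m+1}).$$
Hence $\dcx(\Omega_1,M_1)\ge c_m'>0$ for all large $L_m$, irrespective of the later choices. Take $L_m\ge m$ so large that also $\varepsilon(L_m)\le c_m'$.
\end{proof}

\subsection*{Lemmas for Theorem \ref{main}}

Regularization lemmas convert bounds for smooth test functions into total variation bounds, at the cost of a small power (Bally et al., 2020). We recover that power by applying them to a second difference and summing dyadically, as in Marchaud's inequality from approximation theory. For smooth $f$, put
$$[f]=\max_{|\gamma|\le9}\sup_y(1+|y|)^{-4}|\partial^\gamma f(y)| .$$
Fix an even Schwartz function $\vartheta$ on $\mathbb R^d$ whose Fourier transform equals one near the origin, and let $\vartheta_\delta(y)=\delta^{-d}\vartheta(y/\delta)$. For measures, $\|\cdot\|$ is the total variation norm.

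\begin{lemma}\label{extra}
Let $P_\epsilon$ $(0\le\epsilon\le1)$ be probability measures on $\mathbb R^d$. Suppose that, for some functional $\mathcal L$ and all $\epsilon$,

(a) $\|P_\epsilon-P_\epsilon*\vartheta_\delta\|\le C_0(\delta^{45}+\epsilon^2)$ for $0<\delta\le1$;

(b) $|P_\epsilon f-P_0f-\epsilon\mathcal Lf|\le C_0\epsilon^{3/2}[f]$ whenever $[f]<\infty$.

Then $\|P_\epsilon-P_0\|\le C\epsilon$, where $C$ depends only on $C_0$ and $\vartheta$.
\end{lemma}

\begin{proof}
Put $\Delta_\epsilon=P_\epsilon-2P_{\epsilon/2}+P_0$. The terms in $\mathcal L$ cancel, so $|\Delta_\epsilon f|\le C\epsilon^{3/2}[f]$. Since $[f*\vartheta_\delta]\le C\delta^{-9}\|f\|_\infty$, condition (a) gives
$$\|\Delta_\epsilon\|\le C(\delta^{45}+\epsilon^2+\epsilon^{3/2}\delta^{-9})\le C\epsilon^{5/4}$$
on taking $\delta=\epsilon^{1/36}$. The measures $E_\epsilon=(P_\epsilon-P_0)/\epsilon$ therefore satisfy $\|E_\epsilon-E_{\epsilon/2}\|\le C\epsilon^{1/4}$. Also $\|E_\epsilon\|\le4$ for $\epsilon\ge1/2$. Summing the geometric series bounds $\|E_\epsilon\|$ for every $\epsilon>0$.
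\end{proof}

For the rest of this subsection, Assumptions \ref{A1}--\ref{A4} hold. A cluster is a vector $\xi$ of counting measures, of total size $|\xi|\ge1$. Let $\mu(\dif z)$, for $z=(x,\xi)$, be the rate of centres times the product of Lebesgue measure and the cluster law. The reduced cumulant measures of order $k$ have total mass proportional to $E|\xi|^k$, so all these moments are finite. Put
$$v_z(u)=\Sigma_a^{-1/2}\int\psi^*(x+t/a-u)\,\xi(\dif t)=g_\xi(u-x).$$
For every $k\ge0$, we have $\|g_\xi^{(k)}\|_*\le C_k|\xi|$ and $\int g_\xi^{(k)}=0$. Since $\sup_{[0,1]}|g|\le\int_0^1(|g|+|g'|)$, it also follows that
\begin{equation}\label{finite}
\int\|v_z^{(k)}\|_{\mathcal H}^q\,\mu(\dif z)<\infty\qquad(q\ge1).
\end{equation}
We now separate the number of clusters from the scale. For $\lambda\ge1$, let $\Pi_\lambda$ be a Poisson process with intensity $\lambda\mu$, and set
$$X_\lambda=\lambda^{-1/2}\sum_{z\in\Pi_\lambda}v_z .$$
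Its covariances are those of $G_a$ for every $\lambda$, and at $\lambda=a$ it has the law of $X$. Choose $a_0$ so large that, in Lemma \ref{rank}, $C/a_0\le c_{m_0}/2$.

\begin{lemma}\label{smooth}
There is a functional $\mathcal L$, not depending on $\lambda$, such that $|\mathcal Lf|\le C[f]$ and
$$|Ef\{Q(X_\lambda)\}-Ef\{Q(G_a)\}-\lambda^{-1}\mathcal Lf|\le C\lambda^{-3/2}[f].$$
\end{lemma}

\begin{proof}
We use a continuous form of Lindeberg's method. Let $\Phi=f\circ Q$ and
$$Z_s=\lambda^{-1/2}\sum_{z\in\Pi_{s\lambda}}v_z+(1-s)^{1/2}G_a\qquad(0\le s\le1),$$
with the two terms independent. Lemma \ref{cum} applies to $Z_s$, uniformly in $s$. Write $\partial_v$ for the derivative in direction $v\in\mathcal H$, and $v_i=v_{z_i}$. We claim that, if $k_1,\ldots,k_l\ge3$, $\sum k_i\le9$ and $0\le\theta\le1$, then
\begin{equation}\label{deriv}
\int E\big|\partial_{v_1}^{k_1}\cdots\partial_{v_l}^{k_l}\Phi(Z_s+\theta v_l)\big|\,\mu(\dif z_1)\cdots\mu(\dif z_l)\le C[f].
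\end{equation}
By the chain rule, the derivative is a finite sum of terms. Each is a derivative of $f$ at $Q(Z_s+\theta v_l)$ times a product of factors $B_\Theta(Z_s,v_i)$ and $B_\Theta(v_i,v_j)$, with $|\Theta|=1$, in which every $v_i$ occurs at least three times. The $L^q$ norms of $Q(Z_s+\theta v_l)$ are at most $C|\xi_l|^2$. Those of $B_\Theta(Z_s,v_i)$ are at most $C\kappa^{-1/2}\int_{\mathcal I}|v_i|$.

Apply H\"older's inequality, and then apply Lemma \ref{graph} to each component of the graph whose edges are these factors. A component contributes one factor $\kappa$. It has at least two edges, each carrying $\kappa^{-1/2}$. What remains is a polynomial in the $|\xi_i|$, which is integrable. This proves (\ref{deriv}).

Let $F$ be a $C^3$ function on $\mathcal H$ whose derivatives grow polynomially. In view of (\ref{finite}), the generators of the Poisson and Gaussian parts give
$$\frac{\dif}{\dif s}EF(Z_s)=\int E\Big[\lambda\{F(Z_s+\lambda^{-1/2}v_z)-F(Z_s)\}-\tfrac12\partial_{v_z}^2F(Z_s)\Big]\mu(\dif z).$$
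In the Taylor expansion of the right side, the first order term vanishes because $\int v_z\,\mu(\dif z)=0$, and the second order term cancels. Put $\mathcal D_kF=\int\partial_{v_z}^kF\,\mu(\dif z)$. Bounding the integral remainders by (\ref{deriv}), we obtain
\begin{align*}
\tfrac{\dif}{\dif s}E\Phi(Z_s)&=\tfrac16\lambda^{-1/2}E\mathcal D_3\Phi(Z_s)+\tfrac1{24}\lambda^{-1}E\mathcal D_4\Phi(Z_s)+O(\lambda^{-3/2}[f]),\\
\tfrac{\dif}{\dif s}E\mathcal D_3\Phi(Z_s)&=\tfrac16\lambda^{-1/2}E\mathcal D_3^2\Phi(Z_s)+O(\lambda^{-1}[f]).
\end{align*}
Likewise, the derivatives of $E\mathcal D_4\Phi(Z_s)$ and $E\mathcal D_3^2\Phi(Z_s)$ are $O(\lambda^{-1/2}[f])$. The function $\Phi$ is even, so $\mathcal D_3\Phi$ is odd and $E\mathcal D_3\Phi(G_a)=0$. Integrating over $s$ gives the result with $\mathcal Lf=E\mathcal D_4\Phi(G_a)/24+E\mathcal D_3^2\Phi(G_a)/72$.
\end{proof}

The next lemma differentiates with respect to the positions of the cluster centres, a device going back to Carlen and Pardoux (1990). Its third step adapts the Gaussian representation of the squared gradient used by Herry et al.\ (2023), who also use the symmetric functions behind (\ref{prod}).

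\begin{lemma}\label{reg}
The law $P$ of $Q(X_\lambda)$ satisfies $\|P-P*\vartheta_\delta\|\le C(\delta^{45}+\lambda^{-2})$ for $0<\delta\le1$ and $\lambda\ge1$.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_\lambda$, and let $Q_1,\ldots,Q_d$ be the coordinates of $Q=Q(X_\lambda)$.

\emph{Step 1: moments.} A \emph{graph functional} with $e\ge1$ edges is a sum
$$F=\lambda^{-e}\sum_{z_1,\ldots,z_l\in\Pi}\ \prod_{(i,j)}B_\Theta(v_{z_i}^{(k)},v_{z_j}^{(k')}).$$
The points need not be distinct. The product is over the edges of a connected multigraph on $\{1,\ldots,l\}$, each edge having its own unit $\Theta$ and orders $k,k'$. By (\ref{finite}), such sums converge absolutely, with all moments finite.

By the multivariate Mecke equation (Last and Penrose, 2018, Theorem 4.4), $E(F^q)$ is a sum over partitions of the vertices of $q$ copies of the graph. The vertices in each block are merged and integrated against $\lambda\mu$. A block of total degree $b$ thus carries the factor $\lambda^{1-b/2}$. If $b=1$ the term vanishes, because $\int g_\xi^{(k)}=0$, and otherwise the factor is at most one. By Lemma \ref{graph}, a component of the merged graph with $e'$ edges contributes at most $C\kappa^{1-e'/2}$. Hence $F$ has bounded moments if $e\ge2$. If $e=1$, then $F-EF$ has bounded moments, since centring removes exactly the partitions in which some copy is a component by itself.

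Let $\mathcal A$ be the class of polynomials, with fixed coefficients, in these two kinds of variable. All its members have bounded moments.

\emph{Step 2: integration by parts.} Let $\nabla_z$ denote differentiation in the position $x$ of the point $z\in\Pi$, and put
$$\mathcal G(F,F')=\sum_{z\in\Pi}\nabla_zF\,\nabla_zF',\qquad LF=\sum_{z\in\Pi}\nabla_z^2F .$$
Let $H$ be a smooth function, with polynomially bounded derivatives, of finitely many graph functionals. By the Mecke equation,
\begin{equation}\label{ibp}
E\{\mathcal G(Q_i,H)+H\,LQ_i\}=\lambda E\int\frac{\partial}{\partial x}\Big\{H(\Pi+\delta_z)\frac{\partial}{\partial x}Q_i(\Pi+\delta_z)\Big\}\mu(\dif z)=0 .
\end{equation}
Indeed, (\ref{finite}) gives absolute integrability. The expression in braces on the right is smooth in $x$, and it tends to zero as $|x|\to\infty$ because each $v_z^{(k)}$ then tends to zero in $\mathcal H$.

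Applied to two graph functionals, $\mathcal G$ glues them at a vertex, so it gives a finite linear combination of graph functionals with at least two edges. Thus $\mathcal A$ is closed under $\mathcal G$. Each $Q_i$ is a centred functional with one edge. Each $LQ_i$ is a linear combination of two functionals with one edge, and has mean zero by (\ref{ibp}) with $H=1$. Hence $Q_i$, $LQ_i$ and $\sigma_{ij}=\mathcal G(Q_i,Q_j)$ all belong to $\mathcal A$.

\emph{Step 3: non-degeneracy.} For $|\Theta|=1$, put
$$\sigma_\Theta=\langle\Theta,\sigma\Theta\rangle=4\lambda^{-1}\sum_{z\in\Pi}B_\Theta(X_\lambda,v_z')^2,\qquad\bar\sigma_\Theta=4\int B_\Theta(X_\lambda,v_z')^2\mu(\dif z).$$
Their difference is four times the functional of a path with two edges whose middle vertex is integrated against $\Pi-\lambda\mu$. In the moment formula of Step 1, no middle vertex can then form a block by itself. A block containing $k\ge1$ middle vertices has degree at least $\max(3,2k)\ge k+2$, and so carries a factor at most $\lambda^{-k/2}$. Therefore $\lambda^{1/2}(\sigma_\Theta-\bar\sigma_\Theta)$ has bounded moments.

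Take $G_a$ independent of $\Pi$, and set $b_z=B_\Theta(v_z,G_a')$. Given $\Pi$, the variable $B_\Theta(X_\lambda,G_a')$ is centred normal with variance $\bar\sigma_\Theta/4$. Given $G_a$, it is a Poisson sum. Since $1-\cos y\ge y^2/2-y^4/24$,
\begin{align*}
E\re^{-t^2\bar\sigma_\Theta/8}=E\re^{\ri tB_\Theta(X_\lambda,G_a')}&\le E\exp\Big[-\lambda\int\{1-\cos(t\lambda^{-1/2}b_z)\}\dif\mu\Big]\\
&\le E\min\Big\{1,\exp\Big(-\frac{t^2}2\int b_z^2\dif\mu+\frac{t^4}{24\lambda}\int b_z^4\dif\mu\Big)\Big\}.
\end{align*}
The $L^q$ norms of $b_z$ are at most $C\kappa^{-1/2}\int_{\mathcal I}|v_z|$. By Minkowski's inequality and Lemma \ref{graph}, $\int b_z^4\dif\mu$ has bounded moments. Let $1\le t\le\lambda^{1/8}$, so that $t^4/\lambda\le t^{-4}$. The second term in the exponent then exceeds one with probability at most $Ct^{-m_0}$.

Also, $E\exp(-\frac12t^2\int b_z^2\dif\mu)$ is the characteristic function of the bilinear form in two independent white noises given by $A^a_{\Theta,1}$. By (\ref{prod}) and Lemma \ref{rank}, it is at most $Ct^{-m_0}$. Hence $E\exp(-t^2\bar\sigma_\Theta/8)\le Ct^{-m_0}$. For $\lambda^{-1/4}\le y\le1$, take $t=y^{-1/2}$ and note that $\lambda^{-1/2}\le y^2$. Markov's inequality gives
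$$\pr(\sigma_\Theta\le2y)\le\pr(\bar\sigma_\Theta\le3y)+\pr(|\sigma_\Theta-\bar\sigma_\Theta|>y)\le Cy^{m_0/2}.$$
Take a net of mesh $y^2/2$ in the unit sphere, with at most $Cy^{-2d}$ points. If $\|\sigma\|_{\rm op}\le1/y$ and the least eigenvalue of $\sigma$ is at most $y$, then $\sigma_\Theta\le2y$ at some point of the net. Since $\sigma$ has bounded moments, its least eigenvalue is at most $y$ with probability at most $Cy^{m_0/2-2d}=Cy^{181d}$. Replacing $y$ by $y^{1/d}$ yields
\begin{equation}\label{ball}
\pr(\det\sigma\le y)\le Cy^{181}\qquad(y\ge\lambda^{-1/4}).
\end{equation}

\emph{Step 4: conclusion.} Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$, and put $H_0=\chi(\lambda^{1/4}\det\sigma)$. By (\ref{ball}), $E(1-H_0)\le C\lambda^{-2}$. Let $f$ be smooth with compact support. Apply (\ref{ibp}) to $f(Q)H_0(\sigma^{-1})_{ki}$ and sum over $i$. The chain rule gives $E\{H_0\,\partial_kf(Q)\}=E\{H_1f(Q)\}$, where
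$$H_1=-\sum_i\big[\mathcal G\{Q_i,H_0(\sigma^{-1})_{ki}\}+H_0(\sigma^{-1})_{ki}LQ_i\big].$$
Repeat this with $H_1$ in place of $H_0$, and so on. The $l$th derivative of $y\mapsto\chi(\lambda^{1/4}y)$ is bounded by $C_ly^{-l}$, and $\sigma^{-1}$ is a matrix over $\mathcal A$ divided by $\det\sigma$. Each step therefore raises the power of $(\det\sigma)^{-1}$ by at most two. So $|H_{45}|$ is at most a variable with bounded moments times
$$\{1+(\det\sigma)^{-90}\}\,1(\det\sigma\ge\lambda^{-1/4}).$$
By (\ref{ball}) and the Cauchy--Schwarz inequality, $|E\{H_0\,\partial^\gamma f(Q)\}|\le C\|f\|_\infty$ for $|\gamma|=45$.

All moments of $\vartheta$ of positive order vanish. By Taylor's formula, $f*\vartheta_\delta-f$ is thus $\delta^{45}$ times an integral of translates of such derivatives $\partial^\gamma f$, against measures of bounded total variation. Splitting the expectation with $H_0$ and $1-H_0$ gives $|E(f*\vartheta_\delta-f)(Q)|\le C(\delta^{45}+\lambda^{-2})\|f\|_\infty$.
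\end{proof}

\begin{lemma}\label{lower}
Let $U,U'$ be real random variables with $|Ef(U)-Ef(U')|\le C_0\epsilon[f]$ for all smooth $f$. Suppose that $|EU^k-EU'^k|\ge c_0\epsilon$ for $k=2$ or $k=3$. Then their Kolmogorov distance is at least $c\epsilon$, where $c>0$ depends only on $c_0$ and $C_0$.
\end{lemma}

\begin{proof}
With $\chi$ as above, $[y^k\chi(|y|/R)]\le C/R$ for $R\ge1$. For a large fixed $R$, the compactly supported function $f(y)=y^k\{1-\chi(|y|/R)\}$ therefore has $|Ef(U)-Ef(U')|\ge c_0\epsilon/2$. The left side is at most $\|f'\|_1$ times the Kolmogorov distance.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\emph{Upper bound.} First let $P_\epsilon$ be the law of
$$Y^0+\epsilon\,(a/a_0)\{Q(G_a)-Y^0\}\qquad(0\le\epsilon\le1),$$
with $G$ and $G_a$ built from the same white noise. By Lemma \ref{rank}, the coefficient of $\epsilon$ has bounded moments. Taylor's theorem then gives condition (b) of Lemma \ref{extra}, with $|\mathcal Lf|\le C[f]$.

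The projection of this vector on a unit $\Theta$ is a centred Gaussian quadratic form. By the choice of $a_0$, its operator has $\tau_{m_0}\ge c_{m_0}/2$. The characteristic function of $P_\epsilon$ is therefore bounded by $C|\Theta|^{-m_0/2}$. By Fourier inversion, $P_\epsilon-P_\epsilon*\vartheta_\delta$ has a density bounded by $C\delta^{m_0/2-d}$. Integrating this over $|y|\le1/\delta$, and using moments outside that ball, gives $\|P_\epsilon-P_\epsilon*\vartheta_\delta\|\le C\delta^{45}$. Lemma \ref{extra} at $\epsilon=a_0/a$ now shows that $\dtv\{Q(G_a),Y^0\}\le C/a$.

Next, keeping $a$ and $\kappa$ fixed, let $P_\epsilon$ be the law of $Q(X_{1/\epsilon})$ and $P_0$ the law of $Q(G_a)$. Condition (b) is Lemma \ref{smooth}. Condition (a) is Lemma \ref{reg} for $\epsilon>0$, and has just been verified for $P_0$. Lemma \ref{extra} at $\epsilon=1/a$ gives $\dtv\{Y,Q(G_a)\}\le C/a$, which completes the upper bound. The two expansions also give
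\begin{equation}\label{weighted}
|Ef(Y)-Ef(Y^0)|\le Ca^{-1}[f].
\end{equation}

\emph{Lower bound.} Let $U=\tr\,Y_1$ and $U^0=\tr\,Y^0_1$, the subscript denoting the first window. Both are centred. In the notation of (\ref{omega}) and (\ref{cov}),
$$EU^2=\int\omega_\kappa(s)\Big\{|R_a(s)|^2+|\tilde R_a(s)|^2+a^{-1}\int|v_z(s)|^2|v_z(0)|^2\mu(\dif z)\Big\}\dif s,$$
while $E(U^0)^2=p\int\omega_\kappa(|\cP|^2+|\tilde\cP|^2)$.

The matrix $\Gamma_1=\int t\,\Gamma(\dif t)$ is antisymmetric. By dominated convergence, uniformly in $s$,
$$\int\cP(s-t/a)\Gamma(\dif t)=\cP(s)S(0)-a^{-1}\cP'(s)\Gamma_1+o(a^{-1}),$$
and likewise for $\tilde\cP$. The inverse square root commutes with transposition, so $\Sigma_a^{-1/2}=S(0)^{-1/2}+a^{-1}\Gamma_2+o(a^{-1})$ with $\Gamma_2$ antisymmetric. Each term of order $a^{-1}$ in the traces of (\ref{cov}) is then the trace of a symmetric matrix times an antisymmetric one, and vanishes. Hence $\tr R_a-p\cP$ and $\tr\tilde R_a-p\tilde\cP$ are uniformly $o(a^{-1})$. Since
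$$|R_a|^2\ge p|\cP|^2+2\Re\{\cP^*(\tr R_a-p\cP)\},$$
and likewise for $\tilde R_a$, the first two terms of $EU^2$ contribute at least $E(U^0)^2-o(a^{-1})$, uniformly in $\kappa$.

In the third term, $\omega_\kappa(s)\ge c$ for $|s|\le c$ and all $\kappa\ge\kappa_0$. Also $v_z(s)\to\psi^*(x-s)S(0)^{-1/2}\xi(\mathbb R)$ as $a\to\infty$. By Fatou's lemma, this term is at least $c/a$ for large $a$. Thus $EU^2-E(U^0)^2\ge c/a$, after increasing $a_0$. Lemma \ref{lower} and (\ref{weighted}) give the lower bound, as half-spaces are convex. \qed

\subsection*{Proof of Theorem \ref{wish}}

Put $Y^V=\kappa^{1/2}(\Sigma_a^{-1/2}V\Sigma_a^{-1/2}-I_p)$. We need an Edgeworth expansion, which is obtained by the classical method. Let $\phi_{\mathcal V}$ be the centred normal density with covariance $\mathcal V$.

\begin{lemma}\label{edge}
Let Assumptions \ref{A1} and \ref{A2} hold. For large $\kappa$, each of $Y^0$, $Y_1^0$ and $Y^V$ has a covariance $\mathcal V$ with eigenvalues in $[c,C]$, and a density $g$ such that
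$$\int(1+|y|)^4\big|g(y)-\phi_{\mathcal V}(y)\{1+\kappa^{-1/2}P(y)\}\big|\dif y\le C\kappa^{-1},$$
where $P$ is an odd cubic polynomial with bounded coefficients.
\end{lemma}

\begin{proof}
We use three properties: the bounds on $\mathcal V$, the cumulant bounds in (\ref{gauss}), and, for each $m$ and all large $\kappa$, a bound $C_m|\Theta|^{-m}$ on the characteristic function. For $Y^0$ and $Y_1^0$ they follow from Lemma \ref{rank} and (\ref{prod}). For $Y^V$ they follow from $c\kappa\le n\le C\kappa$ and the characteristic function
$$\prod_i\re^{-\ri\kappa^{1/2}\theta_i}\{1-2\ri\kappa^{1/2}\theta_i/(\beta n)\}^{-\beta n/2},$$
where the $\theta_i$ are the eigenvalues of $\Theta$. Its modulus is at most $(1+c|\Theta|^2/n)^{-\beta n/4}$.

For $|\Theta|\le\kappa^{1/8}$, the cumulant series shows that the characteristic function equals
$$\re^{-\langle\Theta,\mathcal V\Theta\rangle/2}\big[1+\kappa^{-1/2}p_1(\Theta)+\kappa^{-1}p_2(\Theta)+O\{\kappa^{-3/2}(1+|\Theta|)^9\}\big].$$
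Here $p_1$ is a homogeneous cubic, $p_2$ has degree at most six, and both have bounded coefficients. Outside this ball, the characteristic function and the three main terms have integrals $O(\kappa^{-3/2})$. Fourier inversion gives a three-term expansion of $g$ with uniform error $O(\kappa^{-3/2})$. The weighted integral of this error over $|y|\le\kappa^{1/(2d+8)}$ is $O(\kappa^{-1})$, and bounded moments control the remaining region. The third main term also contributes $O(\kappa^{-1})$.
\end{proof}

The covariance of $Y^V$ is $2\kappa/(\beta n)$ times the identity. By Wick's formula and (\ref{omega}),
\begin{equation}\label{var}
{\rm var}\{\tr(\Theta Y^0_1)\}=\frac{2\kappa}{\beta n}\big\{(1+\varrho)|\Re\Theta|^2+(1-\varrho)|\Im\Theta|^2\big\}\qquad(\Theta\in\mathbb H).
\end{equation}
The normal laws with these two covariances are within $p\varrho$ in total variation. This follows from Pinsker's inequality and the bound $x-\log(1+x)\le x^2$ for $x\ge-1/2$; the remaining case, $p\ge2$ and $\varrho>1/2$, is trivial. For large $\kappa$ their distance with weight $(1+|y|)^4$ is at most $C\varrho$. Lemma \ref{edge} therefore gives
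\begin{equation}\label{MV}
\dtv(Y_1^0,Y^V)\le C\kappa^{-1/2}+p\varrho,\qquad|Ef(Y_1^0)-Ef(Y^V)|\le C(\kappa^{-1/2}+\varrho)[f].
\end{equation}
For bounded $\kappa$, both bounds hold after enlarging $C$, as the moments are bounded. With Theorem \ref{main}, this proves the upper bound in (i).

Let $U^V=\tr\,Y^V$. The variable $\tr M_1$ is a sum of $p$ independent quadratic forms given by $\Re K$. In the complex case $\tr(K+\bar K)^3\ge2\,\tr K^3$, because both operators are non-negative. So in both cases $E(U^0)^3\ge8p\beta^{-2}\kappa^{3/2}\sum\eta_l^3$, whereas $E(U^V)^3=8p\beta^{-2}\kappa^{3/2}n^{-2}$. By Proposition \ref{eig} and (\ref{var}),
\begin{equation}\label{gaps}
E(U^0)^2-E(U^V)^2\ge c\varrho,\qquad E(U^0)^3-E(U^V)^3\ge c\kappa^{-1/2}.
\end{equation}
Under Assumption \ref{A4}, the proof of Theorem \ref{main} then gives
$$EU^2-E(U^V)^2\ge c(a^{-1}+\varrho),\qquad EU^3-E(U^V)^3\ge c\kappa^{-1/2}-Ca^{-1}.$$
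One of these differences is at least a constant multiple of $\epsilon=a^{-1}+\kappa^{-1/2}+\varrho$. Lemma \ref{lower}, with (\ref{weighted}) and (\ref{MV}), gives the lower bound in (i).

Neither (\ref{MV}) nor (\ref{gaps}) uses Assumption \ref{A4}. With Lemma \ref{lower}, they show that $\dcx(Y_1^0,Y^V)$ is of exact order $\kappa^{-1/2}+\varrho$. Part (ii) now follows from Theorem \ref{limit} and Proposition \ref{eig}. \qed

\subsection*{Test for stationarity: proof of Theorem \ref{test}}

The statistic $D$ is unchanged when each $\Omega_j$ is replaced by $\Sigma_a^{-1/2}\Omega_j\Sigma_a^{-1/2}$. The first bound thus follows from Theorem \ref{main}. It remains to show that $\dtv(D^0,\chi^2_\nu)\le C/\kappa+Jp\varrho$, and we may suppose that $\kappa$ is large. We write $D^0$ as an exact sum of squares, as in the signed root argument of Bickel and Ghosh (1990).

For $y\in\mathbb H^J$, let $\bar y=J^{-1}\sum_jy_j$, and let $\Delta y=(y_j-\bar y)_j$. This is an orthogonal projection of rank $\nu$. Near zero, the function
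$$g(y)=J\log\det(I_p+\bar y)-\sum_j\log\det(I_p+y_j)$$
vanishes together with its gradient wherever $\Delta y=0$, and its Hessian at zero is $\Delta$. Taylor's formula gives $2g(y)=\langle\Delta y,H(y)\Delta y\rangle$, where $H(y)$ is a smoothly varying symmetric operator on the range of $\Delta$ and $H(0)$ is the identity. The map
$$\mathcal T(y)=H(y)^{1/2}\Delta y+(y-\Delta y)=y+q(y)+O(|y|^3),$$
with $q$ a homogeneous quadratic, is a diffeomorphism near zero. On the event $|Y^0|\le\log\kappa$,
$$D^0=\frac{\beta n}{2\kappa}|\Delta Z|^2,\qquad Z=\kappa^{1/2}\mathcal T(\kappa^{-1/2}Y^0).$$
By Lemma \ref{edge}, the complement of this event has probability $O(\kappa^{-1})$; set $Z=0$ there.

The inverse change of variables is $z-\kappa^{-1/2}q(z)+O(\kappa^{-1}|z|^3)$, with Jacobian $1-\kappa^{-1/2}{\rm div}\,q(z)+O(\kappa^{-1}|z|^2)$. Substituting in Lemma \ref{edge} shows that the law of $Z$ is within $C/\kappa$, in total variation, of the signed measure with density
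$$\phi_{\mathcal V}(z)\big[1+\kappa^{-1/2}\{P(z)+\langle\mathcal V^{-1}z,q(z)\rangle-{\rm div}\,q(z)\}\big].$$
The expression in braces is odd, so it contributes nothing to the law of the even function $|\Delta z|^2$.

The windows are disjoint. Hence the covariances between different windows in $Y^0$ are at most
$$C\kappa^{-1}\int|s|\{|\cP(s)|^2+|\tilde\cP(s)|^2\}\dif s,$$
and the integral is finite by Assumption \ref{A4}. Deleting them from $\mathcal V$ changes the normal law by at most $C/\kappa$. By (\ref{var}), replacing each of the $J$ diagonal blocks by $2\kappa/(\beta n)$ times the identity changes it by at most a further $Jp\varrho$. Under the resulting law, $\beta n|\Delta z|^2/(2\kappa)$ is exactly $\chi^2_\nu$. \qed

\section*{References}
\small
\setlength{\parskip}{0.12cm}

Bailly, G., R. E. Gaunt, F. Ouimet, D. Richards and R. von Sachs (2026a). Stein's method for the Wishart distribution. arXiv:2606.04859.

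Bailly, G., F. Rapin, Y. Swan and R. von Sachs (2026b). Explicit Gamma--Stein bounds for Satterthwaite's approximation. arXiv:2609.17880.

Bally, V., L. Caramellino and G. Poly (2020). Regularization lemmas and convergence in total variation. \emph{Electronic Journal of Probability} 25. arXiv:1907.12328.

Bartlett, M. S. (1963). The spectral analysis of point processes. \emph{Journal of the Royal Statistical Society, Series B} 25, 264--296.

Bentkus, V. and F. G\"otze (1996). Optimal rates of convergence in the CLT for quadratic forms. \emph{Annals of Probability} 24, 466--490.

Bickel, P. J. and J. K. Ghosh (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \emph{Annals of Statistics} 18, 1070--1090.

Bradley, R. C. and A. R. Pruss (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Processes and their Applications} 119, 3300--3318.

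Brillinger, D. R. (1972). The spectral analysis of stationary interval functions. \emph{Proceedings of the Sixth Berkeley Symposium} 1, 483--513.

Brillinger, D. R. (1996). Some uses of cumulants in wavelet analysis. \emph{Journal of Nonparametric Statistics} 6, 93--114.

Carlen, E. A. and E. Pardoux (1990). Differential calculus and integration by parts on Poisson space. In \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, 63--73. Kluwer.

Cohen, E. A. K. and A. J. Gibberd (2019). Wavelet spectra for multivariate point processes. arXiv:1908.02634, whose statements and numbering we follow. Published in \emph{Biometrika} 109 (2022), 837--851.

Goodman, N. R. (1963). Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction). \emph{Annals of Mathematical Statistics} 34, 152--177.

Grainger, J. P., T. A. Rajala, D. J. Murrell and S. C. Olhede (2026). Spectral estimation for point processes and random fields. \emph{Biometrika} 113, asaf089.

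Hawkes, A. G. and D. Oakes (1974). A cluster process representation of a self-exciting process. \emph{Journal of Applied Probability} 11, 493--503.

Herry, R., D. Malicet and G. Poly (2023). Regularity of laws via Dirichlet forms: application to quadratic forms in independent and identically distributed random variables. arXiv:2303.09488.

Last, G. and M. Penrose (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Leonov, V. P. and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. \emph{Theory of Probability and its Applications} 4, 319--329.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics} 33, 659--680.

Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. \emph{Biometrics Bulletin} 2, 110--114.

Tang, Y., C. Kresin, B. Baeumer and T. Wang (2026). Spectral analysis of multivariate stationary Hawkes processes. arXiv:2604.10376.

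Walden, A. T. (2000). A unified view of multitaper multivariate spectral estimation. \emph{Biometrika} 87, 767--788.

Yang, J. and Y. Guan (2024). Fourier analysis of spatial point processes. arXiv:2401.06403.

\end{document}
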